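# Localizability of Planar Dynamic Networks from Distances: Generic Motion Replaces Redundant Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

A static planar network in generic position can be localized from distances only if its graph is 3-connected and redundantly rigid. This paper shows that a network in generic motion does not need the redundancy. The measurement graph is fixed, the distances are exact and the positions of the leaders are known. Nothing else is known about the followers except that their trajectories are continuously differentiable. We assume that the motion is collision-free, crosses degenerate configurations transversally and passes near finitely many prescribed paths, and that any static leaders are at generic positions.

First, we prove that a follower is localizable from the distance history if and only if it lies in the rigid component of the leaders and has three disjoint paths to them. With at least three leaders, the whole network is therefore localizable exactly when its graph is rigid and 3-connected. Second, if the followers also measure one-bit signs of direction, membership in the rigid component is by itself necessary and sufficient. Third, the assumptions on the motion hold for a residual set of trajectories, and almost surely for random waypoint motion with full support.

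## 1. Introduction

Teams of ground, surface or aerial vehicles often carry little more than ranging radios. A few leaders know their positions, and the followers must infer theirs from inter-agent distances. Before an estimator is designed, one needs to know which measurement graphs make this possible at all.

For static planar networks the answer is known. With at least three leaders, a generic network is localizable if and only if its graph is 3-connected and redundantly rigid (Hendrickson, 1992; Connelly, 2005; Jackson and Jordán, 2005; Eren et al., 2004; Aspnes et al., 2006). Connectivity excludes *flip ambiguities*, in which part of the network is reflected. Redundancy excludes *flex ambiguities*, in which an edge is removed, the network is deformed, and the edge is restored with its original length. The question for a single follower was studied by Goldenberg et al. (2005) and settled by Jordán and Tanigawa (2026). The follower and the leaders must lie in one connected component of the rigidity matroid, and the follower needs three disjoint paths to each leader inside that component.

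Work on moving networks can be divided into three groups.

1. Each snapshot is made localizable. Zhu et al. (2009) use small movements to compute realizations of globally rigid graphs. Fang et al. (2023) replace non-collinearity conditions by complex constraints, which a follower obtains from local relative positions or from the three sides of a triangle and a one-bit sign of direction.
2. Distances are combined with odometry (Zhou and Roumeliotis, 2008).
3. Trajectories are restricted to a parametric class, such as polynomials (Tabaghi et al., 2020).

The starting point of Fang et al. (2023) is that a moving network cannot be kept away from degenerate configurations. This raises a basic question. Suppose that the network is allowed to pass through them, and that there is no odometry and no parametric model. Which positions are determined by the measurement history, and what exactly do the sign bits add? We answer both parts for every graph and every follower. The contributions are as follows.

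1. **Distances only.** Under Assumptions 1–3 below (generic static leaders, transversal collision-free motion, finite excitation), a follower is localizable if and only if it lies in the rigid component of the leaders and is three-reachable from them (Theorem 5.2). No redundant edge is needed, and the three paths may pass through agents that are not themselves localizable.
2. **Distances and signs.** Under the same assumptions, a follower is localizable if and only if it lies in that rigid component (Theorem 6.2). Two leaders suffice, and no triangle has to be measured.
3. **Typical motions.** Assumptions 2 and 3 hold for a residual set of trajectories. They also hold for random waypoint motion with full support, after a time with an exponential tail (Theorem 7.1). Under an acceleration bound, the conclusion for distances is stable under sufficiently fine sampling and small noise (Corollary 7.2).

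The main step is to show that every flex ambiguity can be destroyed. We construct a motion along which any false solution ceases to exist while the true configuration stays nonsingular. The local mechanism is the cusp behind nonsingular assembly-mode changes in parallel manipulators (Innocenti and Parenti-Castelli, 1998; McAree and Daniel, 1999). What is new is that it can be produced in every minimal obstruction, and at a place where all false solutions are caught by it.

These are results on localizability. We do not propose a distributed protocol or bound the size of the required excitation.

Section 2 gives the notations and the problem. Section 3 derives the complex constraints obeyed by any trajectory that fits the data. Section 4 eliminates flex ambiguities. Sections 5 and 6 prove the two graph conditions. Section 7 treats typical motions and noise, Section 8 gives examples, and Section 9 concludes.

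## 2. Notations and Problem Statement

### 2.1 Notations

We identify $\mathbb C$ with $\mathbb R^2$, and write $\iota$ for the imaginary unit and $\langle\cdot,\cdot\rangle$ for the real inner product. Graphs are simple and undirected. The subgraph of $H$ induced by $S$ is $H[S]$, and $H/e$ is obtained by contracting the edge $e$. A set of points is *generic* if its real coordinates are algebraically independent over $\mathbb Q$.

Let $H$ be a graph on a set $U$ with $|U|\ge2$. Configurations $x,y\in\mathbb C^U$ are *$H$-equivalent* if $|x_i-x_j|=|y_i-y_j|$ for all edges $ij$, and *congruent* if this holds for all pairs. A *flex* of $(H,x)$ is a vector $u\in\mathbb C^U$ with
$$\langle x_i-x_j,\,u_i-u_j\rangle=0\quad\text{for all edges } ij .$$
The matrix of this system is the *rigidity matrix*. The flexes $u_i=\iota\omega x_i+\beta$, with $\omega\in\mathbb R$ and $\beta\in\mathbb C$, are *trivial*. The pair $(H,x)$ is *infinitesimally rigid* if the matrix has rank $2|U|-3$, that is, if every flex is trivial.

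The *rank* and *independence* of an edge set refer to the rows of this matrix at a generic $x$. A *circuit* is a minimal dependent edge set. The graph $H$ is *rigid* if its rank is $2|U|-3$. It is *minimally rigid* if it is also independent, and *redundantly rigid* if it stays rigid when any one edge is deleted.

### 2.2 Known Results

**Fact 1** (Laman, 1970; Lovász and Yemini, 1982). An edge set is independent if and only if every set $S$ of at least two vertices spans at most $2|S|-3$ of its edges. We also use the following standard consequences.

- A circuit is redundantly rigid on its vertex set.
- A rigid graph with at least three vertices is 2-connected.
- The union of two rigid graphs with two common vertices is rigid. So is the union of three rigid graphs that meet pairwise in three distinct vertices.
- The maximal rigid subgraphs, called *rigid components*, partition the edges. The rank is $\sum(2|S|-3)$, summed over their vertex sets $S$.
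- Joining two vertices leaves the rank unchanged if and only if they lie in a common rigid component.

**Fact 2** (Connelly, 2005; Jackson and Jordán, 2005). If $H$ is 3-connected and redundantly rigid and $x$ is generic, then every configuration that is $H$-equivalent to $x$ is congruent to $x$.

**Fact 3** (Fekete et al., 2015). Let $b,b'$ be nonadjacent vertices of $H$. There is an infinitesimally rigid $(H,x)$ with $x_b=x_{b'}$ if and only if both $H$ and the graph obtained by identifying $b$ with $b'$ are rigid. In that case $(H,x)$ is infinitesimally rigid for every $x$ that is generic subject to $x_b=x_{b'}$.

### 2.3 Problem Statement

The agent set $\mathcal V=\{1,\dots,n\}$ consists of the leaders $\mathcal V_l=\{1,\dots,m\}$, where $2\le m<n$, and the followers $\mathcal V_f$. The edges of a fixed graph $\mathcal G$ on $\mathcal V$ are the pairs whose distance is known. A graph on a subset of $\mathcal V$ is *grounded* if its leaders are pairwise adjacent. Since the leaders know their positions, we take $\mathcal G$ to be grounded.

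Let $\mathcal R$ be the vertex set of the rigid component of $\mathcal G$ that contains the leaders. A follower $v$ is *three-reachable* if there are three paths from $v$ to distinct leaders that are disjoint except at $v$.

Any subset of the leaders, possibly none or all, may be static. Let $X\subset\mathbb C^{\mathcal V}$ be the affine space of configurations that have the static leaders in their places. The true *trajectory* is a $C^1$ map $p:I\to X$, where $I$ is a time interval of positive length.

**Definition 1.** A $C^1$ map $q:I\to\mathbb C^{\mathcal V}$ is *consistent* with $p$ if $q_i=p_i$ for all leaders $i$, and $q(t)$ is $\mathcal G$-equivalent to $p(t)$ for all $t$. A follower $v$ is *localizable from distances* if $q_v=p_v$ on $I$ for every consistent $q$.

No initial position, velocity or heading is given. The assumptions below concern only the true trajectory $p$, and $q$ is not required to satisfy them.

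**Assumption 1.** The positions of the static leaders are generic.

For each graph on a subset of $\mathcal V$, choose a largest minor of its rigidity matrix that is not the zero polynomial. Let $\Delta$ be the product of the distinct irreducible factors, over $\mathbb Q$, of all these minors. Where $\Delta\ne0$, every rigidity matrix has its generic rank. In particular, no three agents are collinear there.

**Assumption 2.** No two agents ever coincide, and $\frac{d}{dt}\Delta(p(t))\neq0$ whenever $\Delta(p(t))=0$.

Degenerate configurations may thus be crossed any number of times, provided that each crossing is transversal.

**Definition 2.** A *maneuver* is a continuous path $\gamma:[0,1]\to X$ together with a tolerance $\varepsilon>0$. The trajectory $p$ *performs* it if $\|p(\tau(s))-\gamma(s)\|<\varepsilon$ for all $s$, for some continuous $\tau:[0,1]\to I$.

Lemmas 3.3, 4.3 and 6.1 construct finite sets of maneuvers $\mathcal M_1,\mathcal M_2,\mathcal M_3$. They depend only on $\mathcal V$, $\mathcal V_l$ and $X$.

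**Assumption 3.** The trajectory $p$ performs every maneuver in $\mathcal M_1\cup\mathcal M_2\cup\mathcal M_3$.

**Remark 1.** Each maneuver has to be performed only once, in any order and at any speed. The agents need not know that they are performing it. Some excitation is necessary, as Section 8 shows.

Assumptions 1 and 2 are in force throughout Sections 3–6.

## 3. Complex Constraints along a Trajectory

Given a consistent $q$, define its *agreement graph* $K$ on $\mathcal V$ by
$$ij\in K\iff |q_i(t)-q_j(t)|=|p_i(t)-p_j(t)|\ \text{ for all } t\in I .$$
It contains $\mathcal G$, so it is grounded. Our aim is to show that it contains much more.

### 3.1 Persistence of Congruence

The first lemma is the classical averaging argument; see Connelly and Whiteley (2010).

**Lemma 3.1.** Let $x,y$ be $H$-equivalent and agree at two vertices with distinct positions. If $(H,\frac{x+y}2)$ is infinitesimally rigid, then $x=y$.

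**Proof.** Put $\mu=(x+y)/2$ and $u=y-x$. For each edge $ij$,
$$2\langle\mu_i-\mu_j,u_i-u_j\rangle=|y_i-y_j|^2-|x_i-x_j|^2=0 .$$
So $u$ is a flex of $(H,\mu)$, and it is trivial. It vanishes at two distinct points, hence $u=0$. ∎

**Lemma 3.2 (Persistence).** Let $U\subseteq\mathcal V$. Suppose that at one time $t_0$ the pair $(K[U],p(t_0))$ is infinitesimally rigid and $q(t_0)$ is congruent to $p(t_0)$ on $U$. Then $q(t)$ is congruent to $p(t)$ on $U$ for all $t\in I$. The congruence can be taken orientation-preserving for all $t$, or orientation-reversing for all $t$.

**Proof.** Replacing $q$ by $\bar q$ if necessary, assume that the congruence at $t_0$ preserves orientation. Choose an edge $ij$ of $K[U]$ and define
$$u_k=p_i+\frac{p_j-p_i}{q_j-q_i}(q_k-q_i)-p_k\quad(k\in U),\qquad u_k=0\quad(k\notin U).$$
The function $u$ is $C^1$, because $|q_j-q_i|=|p_j-p_i|>0$. On $U$, the configuration $p+u$ is a rotated and translated copy of $q$. Moreover $u_i=u_j=0$ and $u(t_0)=0$.

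By Lemma 3.1, $u(t)=0$ whenever $K[U]$ is infinitesimally rigid at $p(t)+u(t)/2$. This is the case near $t_0$.

Let $J$ be the maximal interval containing $t_0$ on which $u=0$. It is closed in $I$ and has positive length. If $J\ne I$, it has an endpoint $t_1$ in the interior of $I$, and $u(t_1)=\dot u(t_1)=0$. Hence
$$\Delta\big(p(t)+u(t)/2\big)=\Delta(p(t))+o(|t-t_1|).$$
By Assumption 2 this is nonzero for all $t\neq t_1$ close to $t_1$. So $u=0$ near $t_1$, contradicting the maximality of $J$. ∎

Apply Lemma 3.2 to a triangle $ijk$ of $K$, at a time when $\Delta\ne0$. The triangle then has a *sign* $\sigma\in\{+1,-1\}$, independent of time, such that
$$\frac{q_k-q_i}{q_j-q_i}=\begin{cases}z,&\sigma=+1,\\ \bar z,&\sigma=-1,\end{cases}\qquad z=\frac{p_k-p_i}{p_j-p_i}.\tag{1}$$
For $\sigma=+1$ this is the complex constraint of Fang et al. (2023).

### 3.2 Clique Trees

**Definition 3.** A complete graph on at least two vertices is a *clique tree*. If two clique trees, each with at least three vertices, have exactly two common vertices and these are adjacent in both, then their union is a clique tree.

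The following properties hold for complete graphs and are preserved by this gluing.

- **(T1)** Any two nonadjacent vertices are separated by two other vertices.
- **(T2)** For every edge $v_1v_2$ there is an ordering $v_1,v_2,v_3,\dots$ of the vertices in which each $v_k$ with $k\ge3$ forms a triangle with two earlier vertices.
- **(T3)** The neighbors of any vertex induce a connected graph.

**Lemma 3.3 (Outside Paths).** There is a finite set $\mathcal M_1$ of maneuvers with the following property. Suppose that $p$ performs them, $q$ is consistent, and $K[U]$ is a clique tree. Let $i,j\in U$ be nonadjacent in $K$. Then

1. no path of $K$ from $i$ to $j$ has all its interior vertices outside $U$;
2. $i$ and $j$ are separated in $K$ by two other vertices.

**Proof.** (1) Take an ordering as in (T2). For a collision-free $x\in\mathbb C^U$, put $y_{v_1}=x_{v_1}$ and $y_{v_2}=x_{v_2}$. Compute the remaining $y_k$ successively from (1), with $(x,y)$ in place of $(p,q)$.

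Then $\varrho(x)=|y_i-y_j|^2$ is a rational function over $\mathbb Q$ of the real coordinates of $x$. It is continuous on collision-free configurations, and
$$\varrho(p(t))=|q_i(t)-q_j(t)|^2 .$$
Since $ij\notin K$, the function $\varrho(x)-|x_i-x_j|^2$ is not identically zero.

Suppose that a path as in the statement exists, and let $P$ be a shortest one. It has no chords. So it contains at most two leaders, and if there are two, they are consecutive. We can therefore delete one edge of $P$ to leave paths $P_i\ni i$ and $P_j\ni j$, each with at most one leader.

Choose $\gamma\in X$ that places all of $P_i$ at one point and all of $P_j$ at another, and is otherwise generic. Assumption 1 allows this. As $P$ meets $U$ only in $i$ and $j$, the restriction of $\gamma$ to $U$ is generic. Hence $\varrho(\gamma)\ne|\gamma_i-\gamma_j|^2$.

Now let $\|p(t)-\gamma\|<\varepsilon$. The edges of $P_i$ and $P_j$ have length less than $2\varepsilon$, and the deleted edge has length within $2\varepsilon$ of $|\gamma_i-\gamma_j|$. These lengths are the same in $q(t)$, so
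$$\Big|\sqrt{\varrho(p(t))}-|\gamma_i-\gamma_j|\Big|<2n\varepsilon .$$
For small $\varepsilon$ this contradicts the continuity of $\varrho$ at $\gamma$.

The constant maneuver $(\gamma,\varepsilon)$ depends only on $K$, $U$, $P$ and the signs of the triangles. There are finitely many possibilities for these data, and $\mathcal M_1$ contains one maneuver for each.

(2) By (T1), two vertices separate $i$ from $j$ in $K[U]$. Suppose that a path of $K$ from $i$ to $j$ avoids them. By part (1), its successive vertices in $U$ are adjacent. They form a path in $K[U]$ that avoids the separator, a contradiction. ∎

## 4. Elimination of Flex Ambiguities

**Definition 4.** A graph is *critical* if it is rigid, 3-connected and not complete, and each of its proper rigid induced subgraphs is complete. A *bar* is an edge that lies in no triangle.

The triangular prism and $K_{3,3}$ are critical. We will show that, under Assumption 3, no induced subgraph of an agreement graph is critical.

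### 4.1 Two Bars in a Critical Graph

Contractions of 3-connected minimally rigid graphs were used for a different purpose by Owen and Power (2007). Step 3 below adapts the fragment argument of Mader (1988).

**Lemma 4.1.** Let $H$ be critical and not redundantly rigid. Then $H$ has a minimally rigid spanning subgraph $L$ that contains two vertex-disjoint bars $e,f$ of $H$ such that

1. $H/e$ is 3-connected and redundantly rigid;
2. $L/e-f$, $L/f-e$ and $L/e/f$ are rigid.

**Proof.** Let $U$ be the vertex set, and let $N=|U|\ge5$.

**Step 1: bodies.** Call the maximal cliques *bodies*. The bars are the bodies of size two.

Two bodies share at most one vertex. Otherwise two common vertices and a nonadjacent pair, one from each body, would induce $K_4$ minus an edge. This is a proper induced subgraph that is rigid and not complete.

Every vertex $v$ lies in $d(v)\ge2$ bodies. To see this, suppose that $v$ lies in only one body $B$. Its neighbors, of which there are at least three, then form a clique. At a generic configuration, every flex of $H-v$ is trivial on this clique and extends to $v$. So $H-v$ is rigid, and hence complete. It is then a second body sharing three vertices with $B$, a contradiction.

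Choose a minimally rigid spanning graph on each body, and let $L$ be their union. Then $L$ is rigid and contains every bar. The vertex set of a circuit in $L$ would induce a rigid subgraph of $H$. This set cannot be $U$, since $H$ is not redundantly rigid. It cannot be a proper subset either, since it would then lie in one body, where $L$ is independent. So $L$ is minimally rigid.

Thus $\sum_B(2|B|-3)=2N-3$. Together with $\sum_B|B|=\sum_vd(v)$, this gives
$$\#\{\text{bars}\}\ \ge\ \sum_B(3-|B|)\ =\ 3+\sum_v\big(d(v)-2\big).\tag{2}$$
Let $i(S)$ be the number of edges of $L$ spanned by $S$. If $S\subsetneq U$ contains a bar and a further vertex, it is not a clique. It is therefore not rigid, and
$$i(S)\le2|S|-4.\tag{3}$$

**Step 2: contractions.** Let $e$ be any bar. The graph $L/e$ has $N-1$ vertices and $2(N-1)-2$ edges. By (3) and Fact 1, every proper subset $S$ of its vertices with $|S|\ge2$ spans at most $2|S|-3$ edges. So $L/e$ is a circuit. It follows that $H/e$ is redundantly rigid, and that $L/e-f$ is rigid for every edge $f$.

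Let $e,f$ be disjoint bars, and suppose that $L/e/f$ is not rigid. Its rigid components are then proper, and at most one of them contains both contracted vertices. By (3), such a component, with vertex set $S$, carries at most $2|S|-2$ edges of $L-e-f$. Every other component carries at most $2|S|-3$. As there are $2N-5$ edges in all, the rank of $L/e/f$ is at least $2N-6$. This exceeds $2(N-2)-3$, which is impossible.

It remains to find disjoint bars $e,f$ such that $e$ is *contractible*, meaning that no 3-vertex cut contains both its ends. The graph $H/e$ is then 3-connected.

**Step 3: there are two contractible bars.** Let $T$ be a 3-vertex cut that contains a bar. A *side* is a union $A$ of some, but not all, components of $H-T$, for such a cut $T$. The set $A'=U\setminus(A\cup T)$ is also a side. By 3-connectivity, each vertex of $T$ has a neighbor in $A$. Since a bar lies in no triangle, $|A|\ge2$.

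Every side contains an end of a bar. Indeed, the bodies that meet $A$ lie in $A\cup T$ and differ from the bar in $T$. Summing over these bodies, we have $\sum(2|B|-3)\le2|A|+1$ by (3), while $\sum|B|\ge2|A|+3$. So one of them has size two.

Let $A$ be a side that is minimal under inclusion, and let $g$ be a bar with an end in $A$. We claim that $g$ is contractible. Suppose instead that $g$ lies in a 3-vertex cut $S$, with complementary sides $F,F'$. For $C\in\{A,A'\}$ and $D\in\{F,F'\}$, the set
$$(C\cap S)\cup(T\cap S)\cup(T\cap D)$$
contains all outside neighbors of $C\cap D$. Let $k(C,D)$ be its size.

If $C\cap D\ne\emptyset$, then $k(C,D)\ge3$. If in addition $C=A$, the set contains $g$ and $A\cap D\subsetneq A$, so minimality gives $k(A,D)\ge4$. Also
$$k(A,F)+k(A',F')=k(A,F')+k(A',F)=6.$$

Since $g\subset A\cup T$, we have $|A'\cap S|\le1$. As $|A'|\ge2$, we may assume that $A'\cap F'\neq\emptyset$. Then $k(A',F')\ge3$. This gives $A\cap F=\emptyset$ and
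$$|T\cap F|\le|A'\cap S|\le1 .$$
As $|F|\ge2$, it follows that $A'\cap F\ne\emptyset$, so $k(A',F)\ge3$. This gives $A\cap F'=\emptyset$, hence $A\subset S$, and
$$|T\cap F|\ge|A\cap S|=|A|\ge2 .$$
The two inequalities contradict each other, which proves the claim.

If all bars are contractible, there are at least three of them by (2). Otherwise there are complementary sides $A,A'$. Each contains a minimal side, and hence an end of a contractible bar. The two bars are different, because no edge joins $A$ to $A'$.

**Step 4: at most one bar meets all other bars.** Suppose that the bar $aa'$ does. Exactly $d(a)+d(a')-1$ bodies contain $a$ or $a'$, and by (2) there are at least that many bars. So all these bodies are bars.

Any other bar has, say, the form $ax$. The vertex $a'$ has degree at least three, so it lies on a bar $a'y$ with $y\ne a$. Here $y\ne x$, because $aa'$ lies in no triangle. Thus $ax$ and $a'y$ are disjoint.

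By Steps 3 and 4, some contractible bar $e$ is disjoint from another bar $f$. ∎

### 4.2 The Transmission Matrix

In the situation of Lemma 4.1, write $e=aa'$, $f=bb'$ and $L_0=L-e-f$. For $x\in\mathbb C^U$ put
$$\xi(x)=x_{a'}-x_a,\qquad\eta(x)=x_{b'}-x_b .$$
Let $Z=\{x:\xi(x)=\eta(x)=0\}$, and let $r\in Z$ be generic subject to these two coincidences.

**Lemma 4.2.** Every flex $u$ of $(L_0,r)$ with $\xi(u)=0$ is trivial. There is a unique real $2\times2$ matrix $M$ such that $\eta(u)=M\xi(u)$ for all flexes $u$. This matrix is invertible, and $M^TM$ is not a multiple of the identity.

**Proof.** A flex with $\xi(u)=0$ is a flex of $L/e-f$ at a configuration that is generic subject to $r_b=r_{b'}$. It is trivial by Lemma 4.1(2) and Fact 3. In the same way, a flex with $\eta(u)=0$ is trivial.

For $x\in Z$, let $\Theta(x)$ be the $(2N-3)\times2N$ matrix formed by the rigidity matrix of $(L_0,x)$ and the two rows of $\xi$. Let $Z^\circ\subset Z$ be the open set on which $\Theta$ has full row rank. There its kernel consists of the trivial flexes, on which $\eta$ vanishes. We have just shown that $r\in Z^\circ$.

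For $x\in Z^\circ$, each value of $\xi(u)$ is therefore attained by a flex $u$, and it determines $\eta(u)=M(x)\xi(u)$. The right inverse $\Theta^T(\Theta\Theta^T)^{-1}$ shows that $M(x)$ is a rational function over $\mathbb Q$ without poles on $Z^\circ$. By the first paragraph, $M=M(r)$ is invertible.

Suppose that $M^TM$ is scalar. Since $r$ is generic in $Z$, the matrix $M(x)^TM(x)$ is then scalar on all of $Z^\circ$. We obtain a contradiction from the projective invariance of flexes (Crapo and Whiteley, 1982).

First let $Q$ be an invertible real $2\times2$ matrix. The map $u_i\mapsto Q^{-T}u_i$ takes flexes at $x$ to flexes at $Qx$. So $Qx\in Z^\circ$ and $M(Qx)=Q^{-T}M(x)Q^T$. All these conjugates have squared Frobenius norm $2|\det M(x)|$. A non-scalar matrix has unbounded conjugates. Hence $M(x)$ itself is scalar for every $x\in Z^\circ$.

Next take a small $h\in\mathbb R^2\setminus\{0\}$, and put
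$$\lambda_i=1+\langle h,r_i\rangle,\qquad r_i'=\frac{r_i}{\lambda_i},\qquad u_i'=\frac{(I_2+hr_i^T)u_i}{\lambda_i}.$$
Then $r'\in Z^\circ$, and expansion gives
$$\langle r_i'-r_j',u_i'-u_j'\rangle=\frac{\langle r_i-r_j,u_i-u_j\rangle}{\lambda_i\lambda_j}.$$
So $u'$ is a flex at $r'$ whenever $u$ is a flex at $r$. Therefore
$$\lambda_b^{-1}(I_2+hr_b^T)\,M(r)=\lambda_a^{-1}M(r')\,(I_2+hr_a^T).$$
Both $M(r)$ and $M(r')$ are scalar, and $M(r)\ne0$. So $I_2+hr_b^T=\kappa(I_2+hr_a^T)$ for some real $\kappa$. Multiplying on the left by a nonzero row vector orthogonal to $h$ gives $\kappa=1$. Then $r_a=r_b$, a contradiction. ∎

### 4.3 The Eliminating Maneuver

**Lemma 4.3 (Elimination).** For every grounded critical graph $H$ on a set $U\subseteq\mathcal V$, there is a maneuver with the following property. Suppose that $p$ performs it, and that $q:I\to\mathbb C^U$ is continuous and $H$-equivalent to $p$ at all times. Then at some time $t$, the pair $(H,p(t))$ is infinitesimally rigid and $q(t)$ is congruent to $p(t)$ on $U$.

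The set $\mathcal M_2$ consists of one such maneuver for each $H$.

**Proof.** We construct a path $\gamma:[0,1]\to\mathbb C^U$ and a tolerance $\varepsilon$ with the following property.

> $(\ast)$ Let $x,y:[0,1]\to\mathbb C^U$ be continuous, with $\|x(s)-\gamma(s)\|<\varepsilon$ and $y(s)$ $H$-equivalent to $x(s)$ for all $s$. Then for some $s$, $(H,x(s))$ is infinitesimally rigid and $y(s)$ is congruent to $x(s)$.

Agents outside $U$ are kept at fixed positions. The path must also keep the static leaders of $U$ in their places, which is arranged as follows.

If $U$ contains at least three leaders, then no bar joins two leaders. We name the ends of the bars so that $a'$ and $b'$ are followers. By Assumption 1, the generic configuration $r$ below can be chosen with the static leaders in place. Only $a'$ and $b'$ will move.

If $U$ contains at most two leaders, we first construct $\gamma$ without regard to them. At the cost of halving $\varepsilon$, we perturb it to be collision-free. A continuous family of similarities then puts the static leaders in place, and $(\ast)$ remains true with a smaller tolerance.

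**Case (i): $H$ is redundantly rigid.** Let $\gamma$ be a constant generic configuration $r$. By Fact 2 and compactness, as $\varepsilon\to0$, the configuration $y(0)$ tends to $r$ up to isometry. Align $y(0)$ with $x(0)$ along an edge. Both are then close to $r$, so $H$ is infinitesimally rigid at $x(0)$ and at their midpoint. Lemma 3.1 gives $(\ast)$.

**Case (ii): $H$ is not redundantly rigid.** Take $L,e,f,r,M$ from Lemmas 4.1 and 4.2.

**Step 1: a family of cubics with no continuous root.** Choose orthonormal coordinates on $\mathbb R^2$ in which $|Mw|^2=\mu_1w_1^2+\mu_2w_2^2$. By Lemma 4.2, $\mu_1\ne\mu_2$. For $c\in[-3,3]$ put $A=(1,-9)$ and $B_c=(24,-18-c)$. Define $\xi_c,\eta_c\in\mathbb R^2$ by
$$\xi_c=\frac{A-B_c}{\mu_2-\mu_1},\qquad M^T\eta_c=\frac{\mu_2A-\mu_1B_c}{\mu_2-\mu_1}.$$
The vectors $\xi_c$ and $M^T\eta_c$ are linearly independent, because $\det(A,B_c)=198-c\neq0$. Moreover,
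$$\begin{aligned}\varphi_c(w)&:=\langle\eta_c,Mw\rangle|w|^2-\langle\xi_c,w\rangle|Mw|^2\\&=\langle A,w\rangle w_1^2+\langle B_c,w\rangle w_2^2\\&=(w_1-3w_2)^3-3(w_1-3w_2)w_2^2-c\,w_2^3 .\end{aligned}$$

We claim that for some $\delta>0$, no continuous unit vector $w(c)$ satisfies
$$|\varphi_c(w(c))|<\delta\quad\text{for all }c\in[-3,3].\tag{4}$$
Since $\varphi_c(\pm1,0)=\pm1$, inequality (4) with $\delta\le1/2$ bounds $|w_2|$ below by a positive constant. So $z=w_1/w_2-3$ is continuous in $c$, and for small $\delta$ it satisfies $|z^3-3z-c|<1/2$.

It follows that $z<-2$ at $c=-3$ and $z>2$ at $c=3$. So $z=-1$ at some $c_1$, and $z=1$ at some $c_2>c_1$. But then $c_1>3/2$ and $c_2<-3/2$. This contradiction proves the claim.

By compactness there is $\delta'>0$ with the following property. If $|\tilde\xi-\xi_c|$, $|\tilde\eta-\eta_c|$ and $\|\tilde M-M\|$ are all less than $\delta'$, then
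$$\tilde\xi\text{ and }\tilde M^T\tilde\eta\text{ are linearly independent},\tag{5}$$
and for every unit vector $w$,
$$\big|\langle\tilde\eta,\tilde Mw\rangle-\langle\tilde\xi,w\rangle|\tilde Mw|^2-\varphi_c(w)\big|<\delta.\tag{6}$$

**Step 2: a chart.** Choose an edge $kl$ of $H$ that avoids $a'$ and $b'$. Then $r_k\neq r_l$. Let $\mathcal S$ be the set of configurations with $x_k=r_k$ and with $x_l$ on the open ray from $r_k$ through $r_l$. It has dimension $2N-3$. Any configuration with $x_k\ne x_l$ is moved into $\mathcal S$ by a unique rotation and translation, which depends continuously on it. We call this *normalizing* the configuration.

Let $\Phi(x)$ be the vector of squared edge lengths of $L_0$, and let
$$\Psi=(\Phi,\xi):\mathcal S\to\mathbb R^{2N-3}.$$
No nonzero trivial flex is tangent to $\mathcal S$, so $d\Psi$ is invertible at $r$ by Lemma 4.2. Hence $r$ has an open neighborhood $O\subset\mathcal S$ whose closure is mapped diffeomorphically onto a closed Euclidean ball centered at $\Psi(r)=(\Phi(r),0)$.

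On this ball, $\eta$ is a smooth function $\zeta(\Phi,\xi)$, and $\partial_\xi\zeta=M$ at the center. Shrink the ball so that $\|\partial_\xi\zeta-M\|<\delta'$ on all of it.

**Step 3: the path.** Along $\gamma$, every agent other than $a',b'$ stays at its position in $r$. The path is therefore described by the pair $(\xi,\eta)$. It has two stages.

- In the first stage, $(\xi,\eta)$ moves linearly from $\rho\,(0,\eta_*)$ to $\rho\,(\xi_{-3},\eta_{-3})$.
- In the second stage, $(\xi,\eta)=\rho\,(\xi_c,\eta_c)$, with $c$ increasing from $-3$ to $3$.

Fix $\rho>0$ so small that the path lies in $O$ for every $|\eta_*|\le1$. Then choose such an $\eta_*$ for which $\gamma(0)$ is a generic configuration of $H/e$. The tolerance $\varepsilon$ is chosen last.

**Step 4: every competing solution is trapped in the chart.** Let $x,y$ be as in $(\ast)$, and normalize both. They remain continuous. For small $\varepsilon$, the path $x$ lies in $O$ and is uniformly close to $\gamma$.

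In any configuration that is $H$-equivalent to $\gamma(0)$, the agents $a$ and $a'$ coincide. By Lemma 4.1(1) and Fact 2, such a configuration is congruent to $\gamma(0)$. Normalized configurations with bounded edge lengths are bounded. So by compactness, for small $\varepsilon$, either $y(0)$ or its mirror image in the line $r_kr_l$ lies in $O$. Reflecting the whole path $y$ if necessary, assume that $y(0)\in O$.

Equivalence gives $\Phi(y)=\Phi(x)$ and $|\xi(y)|=|\xi(x)|$. Hence
$$\|\Psi(y(s))-\Psi(r)\|=\|\Psi(x(s))-\Psi(r)\|,$$
which is less than the radius of the ball. So $y$ never reaches the boundary of $O$, and it stays in $O$ throughout.

**Step 5: the second stage.** Put
$$\tilde\xi=\xi(x)/\rho,\qquad\tilde\eta=\eta(x)/\rho,\qquad d=(\xi(y)-\xi(x))/\rho .$$
For small $\varepsilon$, the vectors $\tilde\xi,\tilde\eta$ are within $\delta'$ of $\xi_c,\eta_c$.

Let $\tilde M$ be the average of $\partial_\xi\zeta$ over the segment from $\Psi(x)$ to $\Psi(y)$. Then $\|\tilde M-M\|<\delta'$. Since $\Phi(y)=\Phi(x)$, we have $\eta(y)-\eta(x)=\rho\tilde Md$. The lengths of $e$ and $f$ agree in $x$ and $y$, so
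$$|\tilde\xi+d|=|\tilde\xi|,\qquad|\tilde\eta+\tilde Md|=|\tilde\eta|.\tag{7}$$

Suppose that $d\ne0$ for every $c$. Then $w=d/|d|$ is continuous. The first equation in (7) gives $|d|=-2\langle\tilde\xi,w\rangle$. Substituting this into the second gives
$$\langle\tilde\eta,\tilde Mw\rangle-\langle\tilde\xi,w\rangle|\tilde Mw|^2=0 .$$
By (6), $w$ satisfies (4), which is impossible. So $d=0$ for some $c$. There $\Psi(y)=\Psi(x)$, and hence $y=x$.

Finally, let $u$ be a flex of $(L,x)$ at this point. After subtracting a trivial flex, we may assume that $u$ is tangent to $\mathcal S$. Then
$$d\Phi(u)=0,\qquad\langle\tilde\xi,\xi(u)\rangle=0,\qquad\langle\tilde\eta,(\partial_\xi\zeta)\,\xi(u)\rangle=0 .$$
By (5), $\xi(u)=0$. So $d\Psi(u)=0$ and $u=0$. Thus $(H,x)$ is infinitesimally rigid, and $(\ast)$ holds. ∎

## 5. Localizability with Distance Measurements

**Lemma 5.1 (Structure of the Agreement Graph).** Under Assumptions 1–3, for every consistent $q$, every rigid induced subgraph $K[U]$ is a clique tree.

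**Proof.** We use induction on $|U|$. We may assume that $K[U]$ is not complete. It then has at least four vertices and is 2-connected.

**Case (i): $K[U]$ has a 2-vertex cut $\{i,j\}$.** Write $K[U]=K[U_1]\cup K[U_2]$, with $U_1\cap U_2=\{i,j\}$ and $|U_1|,|U_2|\ge3$. Let $k_1,k_2$ be the ranks of the two parts.

Suppose that $ij\notin K$. If neither part were rigid, we would have $k_1+k_2\le2|U|-4$. So one part, say $K[U_1]$, is rigid, and by induction it is a clique tree. By 2-connectivity, some path from $i$ to $j$ has its interior in $U_2\setminus U_1$. This contradicts Lemma 3.3(1).

So $ij\in K$, and $2|U|-3\le k_1+k_2-1$. This forces both parts to be rigid. By induction they are clique trees, and so is their union.

**Case (ii): $K[U]$ is 3-connected.** By induction, every proper rigid induced subgraph is a clique tree. By Lemma 3.3(2) and 3-connectivity, such a subgraph has no nonadjacent pair. Hence $K[U]$ is critical.

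Lemma 4.3 now provides a time at which the hypotheses of Lemma 3.2 hold. So $K[U]$ is complete, a contradiction. ∎

**Theorem 5.2 (Graph Condition for Distance Measurements).** Under Assumptions 1–3, a follower $v$ is localizable from distances if and only if $v\in\mathcal R$ and $v$ is three-reachable in $\mathcal G$.

**Proof.** *Sufficiency.* Let $q$ be consistent. The graph $K[\mathcal R]$ is rigid, so it is a clique tree by Lemma 5.1.

Suppose that $v$ is not adjacent in $K$ to some leader $\ell$. By Lemma 3.3(2), two other vertices separate $v$ from $\ell$ in $K$. One of the three paths from $v$ avoids them. It ends at $\ell$ or at a leader adjacent to $\ell$, a contradiction.

Hence $q_v(t)$ and $p_v(t)$ have the same distances to three leaders. These leaders are non-collinear except at isolated times. So $q_v=p_v$ by continuity.

*Necessity of three-reachability.* Suppose that $v$ is not three-reachable. By Menger's theorem, there are two vertices $i,j\ne v$ such that the component of $v$ in $\mathcal G-\{i,j\}$ contains no leader. At each time, reflect this component in the line through $p_i(t)$ and $p_j(t)$. Since $p_i\neq p_j$, the result is a consistent $C^1$ trajectory. It differs from $p$ at $v$ whenever $\Delta(p(t))\ne0$.

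*Necessity of $v\in\mathcal R$.* Suppose that $v\notin\mathcal R$. Choose an interior time $t_0$ with $\Delta(p(t_0))\ne0$. Every flex of $(\mathcal G,p(t_0))$ is trivial on the leaders.

We claim that some flex vanishes on the leaders but not at $v$. Otherwise, joining $v$ to leader 1 or to leader 2 would not increase the rank. By Fact 1, each of the pairs $\{v,1\}$ and $\{v,2\}$ would lie in a rigid component. The union of these components with $\mathcal G[\mathcal R]$ would be rigid, and so $v\in\mathcal R$.

Near $p(t_0)$, the flexes that vanish on the leaders form spaces of constant dimension. So there is a smooth local vector field $Y$ of such flexes with $Y_v(p(t_0))\ne0$. Its flow preserves the edge lengths and the positions of the leaders.

Let $\chi$ be a small smooth function supported near $t_0$, with $\chi(t_0)\ne0$. Define $q(t)$ by following this flow from $p(t)$ for time $\chi(t)$. Then $q$ is consistent and $q_v(t_0)\ne p_v(t_0)$. ∎

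**Corollary 5.3.** Under Assumptions 1–3, all followers are localizable from distances if and only if $m\ge3$ and $\mathcal G$ is rigid and 3-connected.

**Proof.** The graph is rigid exactly when $\mathcal R=\mathcal V$. Since the leaders form a clique, Menger's theorem shows that all followers are three-reachable exactly when $m\ge3$ and $\mathcal G$ is 3-connected. ∎

**Remark 2.** The condition of Theorem 5.2 is weaker than the static condition of Jordán and Tanigawa (2026, Theorem 8.1) in two ways. The component of the rigidity matroid, which is redundantly rigid, is replaced by the rigid component. In addition, the three paths may leave that component. The condition can be tested in polynomial time by the pebble game (Jacobs and Hendrickson, 1997) and a maximum-flow computation.

## 6. Localizability with Distance and Sign of Direction Measurements

Suppose now that each follower $i$ also measures, for every two of its neighbors $j,k$, the sign of direction of Fang et al. (2023):
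$$g_{ijk}=\operatorname{sign}\operatorname{Im}\frac{p_k-p_i}{p_j-p_i}.$$
It does not depend on the orientation of the local frame. The distance between $j$ and $k$ need not be measured.

A follower $v$ is *localizable from distances and signs* if $q_v=p_v$ for every consistent $q$ that produces the same signs as $p$ at all times.

**Lemma 6.1 (Signs Determine Angles).** There is a finite set $\mathcal M_3$ of maneuvers with the following property. Suppose that $p$ performs them, $q$ is consistent and produces the same signs, and $K[U]$ is a clique tree. Then for every follower $i\in U$ and any two of its $\mathcal G$-neighbors $j,k\in U$,
$$\frac{q_j-q_i}{p_j-p_i}=\frac{q_k-q_i}{p_k-p_i}\quad\text{for all }t.\tag{8}$$

**Proof.** By (T3), there is a shortest path $j=j_0,j_1,\dots,j_h=k$ among the neighbors of $i$ in $K[U]$. It has no chords, so it contains at most two leaders.

Let $\sigma_s$ be the sign of the triangle $i\,j_{s-1}j_s$, and let $\theta_s$ be its oriented angle at $i$ in $p$. By (1), the oriented angle at $i$ from $j$ to $k$ is $\sum\theta_s$ in $p$ and $\sum\sigma_s\theta_s$ in $q$. If every $\sigma_s$ equals $+1$, then (8) follows.

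Suppose that some $\sigma_s=-1$. Place $i,j_0,\dots,j_h$ at distinct points so that this $\theta_s$ equals $\pi/2$ and all the others vanish. At most two of these agents are leaders. After an orientation-preserving similarity, the placement therefore extends to a configuration $\gamma\in X$.

When $p(t)$ is close enough to $\gamma$, the sign $g_{ijk}$ is $+1$ in $p$ and $-1$ in $q$, a contradiction. Let $\mathcal M_3$ contain one such constant maneuver for each choice of $i,j_0,\dots,j_h$ and $s$. ∎

**Theorem 6.2 (Graph Condition with Signs).** Under Assumptions 1–3, a follower $v$ is localizable from distances and signs if and only if $v\in\mathcal R$. In particular, all followers are localizable from distances and signs if and only if $\mathcal G$ is rigid.

**Proof.** Suppose that $v\notin\mathcal R$. The last construction in the proof of Theorem 5.2 makes an arbitrarily small change near a time when no three agents are collinear. It therefore preserves all signs, and $v$ is not localizable.

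Now let $v\in\mathcal R$, and let $C$ be the component of $v$ in $\mathcal G[\mathcal R\setminus\mathcal V_l]$. By Lemmas 5.1 and 6.1, the ratio $(q_j-q_i)/(p_j-p_i)$ has a common value $\alpha(t)$ on all edges of $\mathcal G[\mathcal R]$ that meet $C$. Hence $q_i=\alpha p_i+\beta$ on $C$ and on the leaders adjacent to $C$, for some $\beta(t)$.

Since $\mathcal G[\mathcal R]$ is 2-connected, at least two leaders are adjacent to $C$. Their positions are distinct and are the same in $p$ and $q$. So $\alpha=1$ and $\beta=0$. ∎

**Remark 3.** Theorems 5.2 and 6.2 identify the exact value of the sign bits under these assumptions. They remove the requirement of three-reachability and nothing else.

## 7. Typical Motions, Sampling and Noise

Give $C^1([0,\infty),X)$ the topology of uniform convergence of $p$ and $\dot p$ on compact intervals. It is a Baire space, so residual subsets are dense.

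For a random model, let $W_0,W_1,\dots$ be independent and identically distributed in $X$, with an everywhere positive density. *Random waypoint motion* is the $C^1$ trajectory
$$p(k+s)=W_k+(3s^2-2s^3)(W_{k+1}-W_k),\qquad k=0,1,\dots,\quad s\in[0,1].$$

**Theorem 7.1 (Typical Motions).** Let Assumption 1 hold.

1. The trajectories that satisfy Assumptions 2 and 3 form a residual subset of $C^1([0,\infty),X)$.
2. Random waypoint motion satisfies Assumption 2 almost surely. It satisfies Assumption 3 on $[0,T]$ with probability at least $1-Ce^{-\lambda T}$, for constants $C,\lambda>0$ that do not depend on $T$.

**Proof.** We first show that for every $C^1$ trajectory $p$, almost every translate $p+w$ within $X$ satisfies Assumption 2.

Let $D$ be the real dimension of $X$. The polynomial $\Delta$ is square-free over $\mathbb Q$, and the coordinates of the static leaders are algebraically independent. By Gauss's lemma, $\Delta|_X$ is nonzero and square-free over the field that these coordinates generate. In characteristic zero it remains square-free over $\mathbb C$.

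Let $\Sigma\subset X$ be its zero set. Let $\Sigma'$ consist of the collisions and of the points of $\Sigma$ where the gradient of $\Delta|_X$ vanishes. Then $\dim\Sigma'\le D-2$.

Consider the $C^1$ map $(z,t)\mapsto z-p(t)$. The image of $\Sigma'\times I$ has measure zero. On the $D$-dimensional manifold $(\Sigma\setminus\Sigma')\times I$, the critical values have measure zero by Sard's theorem. For $w$ outside these two null sets, $p+w$ avoids $\Sigma'$ and meets $\Sigma$ transversally.

(1) For each integer $T$, Assumption 2 on $[0,T]$ is an open condition, and we have just shown that it is dense. Performing a maneuver is also an open condition. It is dense because a trajectory can be changed freely after any late time. The intersection of these countably many sets is residual.

(2) Apply the statement on translates to the segment $[k,k+1]$, with $W_{k+1}-W_k$ fixed. By Fubini's theorem, Assumption 2 holds almost surely on each segment.

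Given a maneuver $(\gamma,\varepsilon)$, choose $0=s_0<\dots<s_J=1$ so that $\gamma$ varies by less than $\varepsilon/3$ on each subinterval. If $\|W_{k+j}-\gamma(s_j)\|<\varepsilon/3$ for $j=0,\dots,J$, then $p$ performs the maneuver. This event has a positive probability that does not depend on $k$, and disjoint blocks of waypoints are independent. A union bound over the finitely many maneuvers completes the proof. ∎

**Corollary 7.2 (Sampling and Noise).** Let Assumptions 1–3 hold on a compact interval $I$. Let $\mathcal G$ be connected, and let $v\in\mathcal R$ be a three-reachable follower. For all $\Lambda,\delta>0$ there is $\varepsilon>0$ with the following property.

Suppose that $\dot q$ is $\Lambda$-Lipschitz. Suppose also that $q$ matches the leader positions and the measured distances to within $\varepsilon$ at an $\varepsilon$-dense set of times in $I$. Then $|q_v-p_v|<\delta$ on $I$.

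**Proof.** Otherwise there is a sequence of counterexamples with $\varepsilon\to0$. Since $\mathcal G$ is connected, they are uniformly bounded at their sampling times. Two well-separated samples and the Lipschitz bound then bound their velocities uniformly. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$. The limit is consistent, and $\max_I|q_v-p_v|\ge\delta$ for it. This contradicts Theorem 5.2. ∎

## 8. Examples

**A network with no spare measurement.** Take leaders $1,2,3$ and followers $4,5,6$, with measured pairs $14,25,36,45,46,56$. This is the triangular prism, which has six measurements for six unknown coordinates. Every generic snapshot has a second solution (Hendrickson, 1992). Nevertheless, under Assumptions 1–3 all three followers are localizable by Corollary 5.3, even if all leaders are static.

To see the mechanism, take $e=14$ and $f=25$, and consider
$$r_1=r_4=0,\qquad r_2=r_5=1,\qquad r_3=\iota,\qquad r_6=2+\iota .$$
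A flex of $L_0$ that fixes the leaders moves the followers by $u_i=\beta+\iota\omega r_i$. The edge $36$ gives $\omega=\operatorname{Re}\beta$. Hence $\xi=\beta$ and $\eta=\beta+\iota\omega$, so
$$M=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
Nearby generic positions give a nearby matrix.

When follower 4 runs around a small circle about leader 1, follower 5 therefore runs around an approximate ellipse. The nearby solutions are the intersections of this ellipse with a small circle about leader 2. Along the maneuver, false intersections appear and disappear in pairs, and only the true one survives from beginning to end.

**Excitation cannot be omitted.** At a generic snapshot of the prism, the edge lengths are a regular value of the measurement map. So the second solution is also infinitesimally rigid. By the inverse function theorem, every trajectory that stays close to this snapshot has a second consistent trajectory.

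**Differentiability cannot be weakened to continuity.** Take the same agents, with measured pairs $14,24,45,56,63$. Here $\mathcal R=\{1,2,3,4\}$. By Theorem 5.2, follower 4 is localizable, although its third path passes through followers 5 and 6, which are not.

Suppose that follower 4 crosses the line through leaders 1 and 2, stays close to it and crosses back, while agents $4,5,6$ remain far from collinear. Reflecting follower 4 between the two crossings and adjusting follower 5 preserves all the data. The resulting trajectory is continuous. It is excluded only by its two jumps in velocity.

## 9. Conclusion

We have determined which followers of a planar dynamic network are localizable from their measurement history, for a fixed graph and a generic, sufficiently exciting $C^1$ motion. With distances alone, they are the three-reachable followers in the rigid component of the leaders. With signs of direction as well, they are all followers in that component. Motion removes every flex ambiguity, so the redundant rigidity required by the static theory is not needed.

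Three questions are not settled here. The first is how little excitation suffices for a given graph. The second is whether a distributed protocol can attain these graph conditions. The third is whether rigidity and $(d+1)$-connectivity suffice in dimension $d\ge3$.
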